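# The price of commitment in curbing risk contagion among financial institutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central bank can reduce the losses of a financial network by choosing how banks divide their payments, but the optimal liquidation matrix depends on the realized assets of the banks. We ask how much is lost if the matrix must be announced before the shock. We work in the model of Ye, Xue, Gao and Cao, where interbank payments may be redirected to any other bank, and assume that every bank owes at least a share $\varepsilon>0$ of its debt outside the network. For any nonnegative weighting of payments and any target $\tau$, we construct one matrix that delivers $\tau$ under every shock for which $2\tau$ is attainable with hindsight. For the total payment, the factor 2 improves to $2-\varepsilon$, up to an additive error smaller than the largest bank's liability. In large networks of identical banks, $2-\varepsilon$ cannot be beaten even by a rule that observes the shock, provided that no bank can raise its receipts by understating its assets. If no target is given and the total payment must be competitive under all shocks at once, the worst-case factor is of order $\varepsilon^{-1/2}$ as $\varepsilon\to0$. Drawing the matrix at random lowers it, in expectation, to order $\log(1/\varepsilon)$.

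*Keywords:* Financial network; Risk contagion; Liquidation scheme; Robust optimization; Minimax regret

## 1. Introduction

This paper starts from two observations on default liquidation. First, the way a bank divides its payments determines how far a default spreads. Ye, Xue, Gao, and Cao (2018) made the liquidation matrix of the Eisenberg–Noe model (Eisenberg & Noe, 2001) a control variable of the central bank (CB), and showed that a good matrix can clear much more debt than the pro rata scheme. Second, the pro rata scheme has an advantage that the optimal one lacks: it can be written into law beforehand. The optimal matrix is computed from the assets of all banks, which are hard to value in a crisis and may be misreported.

Existing works take the assets as known or optimize something else. Calafiore, Fracastoro, and Proskurnikov (2024) find optimal non-proportional payments for given assets. For uncertain assets and pro rata payments, Calafiore, Fracastoro, and Proskurnikov (2025) compute worst-case losses, and Calafiore (2026) allocates buffers before the shock. Acemoglu, Ozdaglar, and Tahbaz-Salehi (2015) and Khabazian and Peng (2019) compare network structures under particular assumptions on the shocks. Amini and Feinstein (2023) optimize the network in advance, show that the general problem is NP-hard, and apply a genetic algorithm. To our knowledge, the gap between a fixed matrix and the shock-dependent optimum has not been studied. For the total payment there is an elementary bound $1/\varepsilon$, where $\varepsilon$ is the smallest share of outside debt, and the pro rata scheme can attain it.

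In this paper, we show that the CB needs to fix only one number, a target $\tau$. If $\varepsilon>0$, one matrix reaches $\tau$ under every shock for which some matrix reaches $2\tau$ (Theorem 1). Commitment therefore costs at most a factor 2 in the worst case over any set of shocks, and at any given quantile of any distribution. For the total payment the factor is $2-\varepsilon$, up to an error below the largest bank's liability (Theorem 2), and this constant is optimal (Theorem 3). We also find the order of the cost when there is no target (Theorem 4).

The difficulty is that money sent to a solvent bank stops circulating, and a fixed matrix does not know which banks will be solvent. We pool the payments in a core of banks with little outside debt. The pool must be wide enough that little is wasted on solvent banks, and narrow enough that little leaks out of the network.

Several ingredients have precedents. We select the core by a balanced threshold, as in prophet inequalities (Kleinberg & Weinberg, 2012; Samuel-Cahn, 1984). Our matrices have the product form of maximum-entropy interbank networks (Upper & Worms, 2004). Bertsimas and Goyal (2010) obtain a factor 2 for static solutions of two-stage linear problems with symmetric uncertainty sets; here the set is arbitrary and the performance is nonlinear in the decision. The contrast between a square root and a logarithm also occurs in online search (El-Yaniv, Fiat, Karp, & Turpin, 2001).

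Section 2 reviews the model and states the problem. Section 3 constructs the schemes and proves the upper and lower bounds. Section 4 gives two examples, and Section 5 concludes.

## 2. Problem formulation

### 2.1. A brief review

There are $n\ge2$ banks. Bank $i$ owes $L_{i,j}\ge0$ to bank $j\ne i$ and $b_i$ to outside creditors, so its liability is $l_i=b_i+\sum_{j\ne i}L_{i,j}$. We assume throughout that $b_i>0$ for all $i$, and write
$$\varepsilon_i=b_i/l_i,\qquad \theta_i=1-\varepsilon_i,\qquad \varepsilon=\min_i\varepsilon_i,\qquad \theta=1-\varepsilon .$$
We call $\varepsilon_i$ the *outside share* of bank $i$.

As in Ye et al. (2018), a *policy* is a nonnegative matrix $P=(p_{i,j})$ with zero diagonal and row sums $\theta_i$. The pro rata policy is $R=(L_{i,j}/l_i)$. A *shock* is specified by the row vector $\alpha\ge0$ of exogenous assets that it leaves. The clearing vector $x=x(P,\alpha)$ solves
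$$x=\min[l,\ \alpha+xP].\tag{1}$$

The following standard facts hold for every nonnegative $P$ with row sums at most $\theta_i$, even with a nonzero diagonal. The right side of (1) is monotone in $x$ and is a $\theta$-contraction in the $\ell_1$ norm. Hence $x$ is unique, continuous in $P$, and nondecreasing and $(1/\varepsilon)$-Lipschitz in $\alpha$. Iterating the map also gives
$$0\le y\le\min[l,\ \alpha+yP]\quad\Longrightarrow\quad y\le x.\tag{2}$$
Replacing $\alpha$ by $\min[\alpha,l]$ does not change $x$, so we always take $\alpha\le l$. Let $e$ be the column of ones. From (1) and the sum of its components,
$$x\ge\alpha,\qquad \sum_j\varepsilon_jx_j\le\alpha e.\tag{3}$$

Given a column of weights $c\ge0$, the performance is $\eta(P,\alpha)=xc$. The total payment used by Ye et al. (2018) has $c=e$. The weights $c_j=\varepsilon_j$ give the amount recovered by outside creditors.

Let $D=\{i:x_i<l_i\}$ and let $N$ be its complement. The *depth* $\rho\ge0$ (Glasserman & Young, 2015; Ye et al., 2018), here with weights, is the solution of
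$$\rho_i=c_i+\sum_{j\in D}p_{i,j}\rho_j,\qquad i=1,\dots,n.\tag{4}$$
Since $x_D=(\alpha_D+l_NP_{N,D})(I-P_D)^{-1}$, we have
$$\eta=\alpha_D\rho_D+l_N\rho_N.\tag{5}$$

### 2.2. Our model

A CB that knows the shock obtains the *hindsight optimum*
$$\eta^*(\alpha)=\max_P\eta(P,\alpha).$$
A policy that is optimal for one shock can be poor for another.

**Example 1.** Take three banks with $L_{i,j}=b_i=1$ and $c=e$. For $\alpha=(3,0,0)$, the pro rata policy gives $x=(3,1.5,1.5)$ and $\eta=6$. The policy with $p_{1,2}=p_{1,3}=1/3$ and $p_{2,3}=p_{3,2}=2/3$ prevents all defaults and gives $\eta=9$. If the shock turns out to be $(0,3,0)$, the same policy gives $x=(0,3,2)$ and $\eta=5$, which is worse than pro rata. □

Our problem is to choose $P$ without knowing $\alpha$ so that $\eta(P,\alpha)$ stays close to $\eta^*(\alpha)$. For $c=e$, (3) shows that every policy satisfies $\eta\ge\varepsilon\eta^*$.

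The question depends on the policy space of Ye et al. (2018), in which a bank may be paid more than its claim and the CB arranges compensation separately. A fixed policy that never overpays a claim must equal $R$, as the shock $\alpha=l$ shows.

## 3. Liquidation schemes fixed in advance

### 3.1. A performance bound

A *profile* is a row vector $u$ with $0\le u\le l$. Its *funding need* is
$$\begin{aligned}B(u)&=\max\Big\{\sum_j\varepsilon_ju_j,\ \max_h\Big(u_h-\sum_{j\ne h}\theta_ju_j\Big)\Big\}\\&=\sum_j\varepsilon_ju_j+\max_h\Big(\theta_hu_h-\sum_{j\ne h}u_j\Big)^+.\end{aligned}\tag{6}$$
To sustain the payments $u$, exogenous assets must replace what leaves the network. They must also cover whatever any one bank cannot collect from the others.

For a price $H\ge0$ of exogenous assets, define
$$\Phi(H)=\max_{0\le u\le l}\,[uc-HB(u)],\qquad \beta_j(H)=\min\{H,\ c_j+\theta_jH\}.\tag{7}$$
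The maximization is a linear program. The function $\Phi$ is continuous, piecewise linear and nonincreasing, with $\Phi(0)=lc$ and
$$0\le\Phi(H)\le\Phi_0(H):=\sum_jl_j(c_j-H\varepsilon_j)^+.\tag{8}$$
The column $\beta(H)$ is nondecreasing in $H$, and
$$\beta(\sigma H)\ge\sigma\beta(H)\qquad\text{for }0\le\sigma\le1.\tag{9}$$

**Lemma 1.** *For all $H\ge0$ and all $\alpha$, we have $\eta^*(\alpha)\le\Phi(H)+\alpha\beta(H)$.*

**Proof.** Let $x$ be the clearing vector of any policy, and let $J=\{j:c_j<H\varepsilon_j\}$. Then $\beta_j(H)=c_j+\theta_jH$ on $J$, and $\beta_j(H)=H$ elsewhere. Put $u_j=x_j-\alpha_j$ on $J$ and $u_j=x_j$ elsewhere, and set
$$A=\sum_{j\notin J}\alpha_j+\sum_{j\in J}\theta_j\alpha_j .$$
By (3), $u$ is a profile and $\sum_j\varepsilon_ju_j\le A$. For each $h$, (1) gives $x_h\le\alpha_h+\sum_{j\ne h}\theta_jx_j$, and hence $u_h-\sum_{j\ne h}\theta_ju_j\le A$. Thus $B(u)\le A$, and
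$$xc=uc+\sum_{j\in J}c_j\alpha_j\le\Phi(H)+HA+\sum_{j\in J}c_j\alpha_j=\Phi(H)+\alpha\beta(H).\qquad\square$$

The hindsight optimum is thus at most a sum of two terms. We next construct a fixed policy that earns at least the smaller of them.

### 3.2. Pooling policies

Call bank $h$ *dominant* in $u$ if $\theta_hu_h\ge\sum_{j\ne h}u_j$. A nonzero profile has at most one dominant bank, since that bank holds more than half of the total.

**Lemma 2.** *For every profile $u$ there are a policy $P=P^u$ and a probability row vector $w$ such that*
$$(1-w_i)p_{i,j}=\theta_iw_j\quad(i\ne j),\tag{10}$$
$$u\le uP+B(u)w.\tag{11}$$

**Proof.** Suppose first that some $h$ is dominant, and let $m=\sum_{j\ne h}u_j$. Set $w_h=1$ and $p_{i,h}=\theta_i$ for $i\ne h$. Set $p_{h,j}=\theta_hu_j/m$ for $j\ne h$, or take any admissible row if $m=0$. Then (10) holds. Component $h$ of (11) follows from (6), and the other components follow from dominance.

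Now suppose that no bank is dominant. Then $u$ has at least two positive entries. Set $w_j=0$ when $u_j=0$. For the other banks and $t>0$, consider
$$w_j^2-(1+t\varepsilon_ju_j)w_j+tu_j=0.\tag{12}$$
The discriminant is 1 at $t=0$ and nonpositive at $t=1/u_j$. Let $t^*$ be the first $t$ at which one of the discriminants vanishes, say that of bank $h$. On $(0,t^*]$, the roots $w_j^-\le w_j^+$ are positive and continuous in $t$. As $t\downarrow0$,
$$w_j^-=tu_j+O(t^2),\qquad w_j^+=1-t\theta_ju_j+O(t^2).$$

Increase $t$ from 0 to $t^*$ using the smaller roots. Then decrease it to 0, using the larger root for bank $h$ only. The sum $\sum_jw_j$ is continuous along this path and starts near 0. Near the end it equals
$$1+t\Big(\sum_{j\ne h}u_j-\theta_hu_h\Big)+O(t^2)>1.$$
So it equals 1 at some point with $t>0$. There every $w_j<1$, because at least two entries are positive, and (10) defines a policy.

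With $T=\sum_i\theta_iu_i/(1-w_i)$, equations (10) and (12) give
$$(uP)_j=w_jT-\frac{w_j\theta_ju_j}{1-w_j},\qquad u_j=\frac{w_j}{t}-\frac{w_j\theta_ju_j}{1-w_j}.$$
Hence $u-uP=(1/t-T)w$. Summing the components yields $1/t-T=\sum_j\varepsilon_ju_j\le B(u)$. □

Under $P^u$, every bank divides its interbank payment among the other banks according to the same weights $w$. A dominant bank turns the pool into a star. The next lemma is the main estimate, and it holds whatever the default set is.

**Lemma 3.** *For every profile $u$, every $H\ge0$ and every $\alpha$,*
$$\eta(P^u,\alpha)\ge\min\{uc-HB(u),\ \alpha\beta(H)\}.$$

**Proof.** Write $B=B(u)$ and $\tau=uc-HB$. We may assume $\eta<\tau$, so that $u\ne0$ and $B>0$. Let $D$, $N$ and $\rho$ correspond to $(P^u,\alpha)$, and put $Y=\sum_{j\in D}w_j\rho_j$.

For $i\in N$, (4) and (10) give $(1-w_i)(\rho_i-c_i)=\theta_iY$. Therefore
$$\rho_i\ge c_i+\theta_iY\qquad(i\in N).\tag{13}$$
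For $i\in D$, they give $(1-w_i)(\rho_i-c_i)=\theta_i(Y-w_i\rho_i)$. If $\rho_i<Y$, then $w_i<1$ and the right side is at least $\theta_i(1-w_i)Y$, so again $\rho_i\ge c_i+\theta_iY$. In all cases,
$$\rho\ge\beta(Y).\tag{14}$$

Set $S=\sum_{i\in N}u_i(\rho_i-c_i)$ and $M=\sum_{i\in N}\theta_iu_i$. By (13), $S\ge MY$. Multiply component $j$ of (11) by $\rho_j$, sum over $j\in D$, and use (4). We obtain
$$u_Dc_D\le S+BY,$$
a form of the return-time identity of Kac (1947). Moreover, $u_Nc_N\le\eta<\tau$ implies $u_Dc_D>HB$. We can thus define
$$\sigma=\frac{BY}{S+BY}\in[0,1],$$
and the preceding inequalities give
$$Y\ge\sigma H,\qquad S\ge(1-\sigma)u_Dc_D,\qquad(1-\sigma)B\ge\sigma M.\tag{15}$$

Write $\beta=\beta(H)$. The first inequality of (15), together with (9) and (14), gives $\rho\ge\sigma\beta$. The other two give
$$\begin{aligned}u_N\rho_N=u_Nc_N+S&\ge\sigma u_Nc_N+(1-\sigma)(\tau+HB)\\&\ge(1-\sigma)\tau+\sigma(u_Nc_N+HM)\\&\ge(1-\sigma)\tau+\sigma u_N\beta_N.\end{aligned}$$
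By (5) and $\alpha_N\le l_N$,
$$\eta=\alpha_D\rho_D+(l_N-u_N)\rho_N+u_N\rho_N\ge(1-\sigma)\tau+\sigma\,\alpha\beta .$$
This is at least $\min\{\tau,\alpha\beta\}$. □

### 3.3. The design algorithms

Lemmas 1 and 3 suggest choosing the price at which $\Phi$ equals the target.

**Algorithm 1.** The input is $l$, $b$, $c$ and a target $0<\tau\le lc$.

1. Find $H$ with $\Phi(H)=\tau$. It exists by continuity and (8).
2. Find a maximizer $u$ in (7).
3. Return the policy $P^u$ of Lemma 2.

Steps 1 and 2 often reduce to sorting. Solve $\Phi_0(H)=\tau$, and let $u$ equal $l$ on the *core* $C=\{j:c_j>H\varepsilon_j\}$ and zero elsewhere. If this profile has no dominant bank, it attains the upper bound in (8), so $H$ and $u$ are as required. Step 3 is a root search in one variable.

For the total payment, we can do better by tilting the pool toward the banks with the smallest outside shares.

**Modified Algorithm.** The input is $l$, $b$ and $\tau>0$, with $c=e$.

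1. If $\Phi_0(1)\le\theta\tau$, return any policy. Otherwise find $H>1$ with $\Phi_0(H)=\theta\tau$, and let $C=\{j:H\varepsilon_j<1\}$.
2. Set $G=\sum_{j\in C}l_j\big/\sum_{j\in C}b_j$, and $g_j=1+\theta_jG$ for all $j$.
3. Set $q_j=l_j(1-H/g_j)/(\theta\tau)$ on $C$, and $q_j=0$ elsewhere.
4. Return any policy with $p_{i,j}\ge\theta_iq_j/(1-\theta_iq_i)$ for all $i\ne j$.

The proof of Theorem 2 shows that Step 4 is feasible.

### 3.4. Properties of the algorithms

**Theorem 1.** *The policy $P$ returned by Algorithm 1 satisfies*
$$\eta(P,\alpha)\ge\min\{\tau,\ \eta^*(\alpha)-\tau\}\qquad\text{for every shock }\alpha.$$

**Proof.** Lemma 3 gives $\eta\ge\min\{\tau,\alpha\beta(H)\}$, and Lemma 1 gives $\alpha\beta(H)\ge\eta^*(\alpha)-\tau$. □

**Corollary 1.**

*(a) For every nonempty set $\mathcal A$ of shocks, some policy has $\inf_{\mathcal A}\eta(P,\alpha)\ge\frac12\inf_{\mathcal A}\eta^*(\alpha)$.*

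*(b) The policy with target $\tau$ has $\Pr(\eta\ge\tau)\ge\Pr(\eta^*\ge2\tau)$ under every distribution of $\alpha$.*

*(c) Some policy has $\eta^*(\alpha)-\eta(P,\alpha)\le\frac12\,lc$ for all $\alpha$.*

*(d) For the recovery of outside creditors, $c_j=\varepsilon_j$, the single policy $P^l$ has $\eta(P^l,\alpha)\ge\frac12\eta^*(\alpha)$ for all $\alpha$.*

**Proof.** For (a), take $\tau=\frac12\inf_{\mathcal A}\eta^*$, and for (c), take $\tau=\frac12lc$. If $\tau=0$, there is nothing to prove. Part (b) is immediate.

For (d), we show that Algorithm 1 can return $P^l$ for every target; the target $\eta^*(\alpha)/2$ then gives the claim. Here $\Phi(1)=0$, so $H<1$. By (6), the objective in (7) is
$$(1-H)\,uc-H\max_k\Big(\theta_ku_k-\sum_{j\ne k}u_j\Big)^+.$$
If $l$ has no dominant bank, then $u=l$ is a maximizer.

Otherwise, let $h$ be dominant in $l$. Keeping only the term $k=h$ gives an upper bound on the objective. This bound is nondecreasing in each $u_j$ with $j\ne h$, and in $u_h$ until $h$ becomes dominant. It is therefore maximized at a profile in which $u_j=l_j$ for $j\ne h$ and $h$ is dominant. At that profile the bound equals the objective, and $P^u=P^l$ by construction. □

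**Theorem 2.** *Let $c=e$ and $l_{\max}=\max_jl_j$. The policy $P$ returned by the Modified Algorithm satisfies*
$$\eta(P,\alpha)\ge\min\{\tau,\ \eta^*(\alpha)-\theta\tau\}-\theta l_{\max}\qquad\text{for every shock }\alpha.$$
*In particular, $\eta^*(\alpha)\ge(2-\varepsilon)\tau$ implies $\eta(P,\alpha)\ge\tau-\theta l_{\max}$.*

**Proof.** If $\Phi_0(1)\le\theta\tau$, Lemma 1 with $H=1$ gives $\eta^*\le\theta\tau+\alpha e\le\theta\tau+\eta$, and we are done.

Otherwise, put $U=\sum_{j\in C}l_j$. The definitions give
$$\theta\tau=U(1-H/G),\qquad\sum_{j\in C}l_jg_j=GU.$$
Thus $G>H$, and on $C$ we have $g_j\ge1+\theta_jH>H$, so $q\ge0$. By these identities and Jensen's inequality for the concave function $z\mapsto1-H/z$,
$$\sum_jq_jg_j=\frac{U(G-H)}{\theta\tau}=G,\qquad\sum_jq_j\le\frac{U(1-H/G)}{\theta\tau}=1.$$
Hence the lower bounds in row $i$ of Step 4 sum to at most $\theta_i$, and that step is feasible.

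Consider the auxiliary matrix $Q=(\theta_iq_j)$, with its diagonal included. It satisfies $(I-Q)g=e$. Let $y=x(Q,\alpha)$ and $z=yQ$. We claim that
$$ye\ge\min\{\tau,\ \alpha\beta(H)\}.\tag{16}$$
Suppose $ye<\tau$. Then $z_j\le q_j\theta\tau$, while (1) gives $y_j-z_j=\min\{l_j-z_j,\alpha_j\}$. On $C$ we have $l_j-z_j\ge l_jH/g_j$, and therefore $(y_j-z_j)g_j\ge\alpha_jH$. Outside $C$ we have $z_j=0$, and therefore $(y_j-z_j)g_j\ge\alpha_j(1+\theta_jH)$. Summing gives $ye=(y-z)g\ge\alpha\beta(H)$, which proves (16).

It remains to remove the diagonal. Put $y'_j=(1-\theta_jq_j)y_j$. Then $0\le y'\le l$ and
$$y'_j\le\alpha_j+\sum_{i\ne j}y_i\theta_iq_j\le\alpha_j+(y'P)_j.$$
By (2), $\eta(P,\alpha)\ge y'e\ge ye-\theta l_{\max}$. Finally, Lemma 1 and (8) give $\alpha\beta(H)\ge\eta^*(\alpha)-\theta\tau$. □

With $\tau=le/(2-\varepsilon)$, Theorem 2 bounds the extra unpaid debt caused by commitment, under every shock, by
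$$\frac{1-\varepsilon}{2-\varepsilon}\sum_jl_j+\theta l_{\max}.\tag{17}$$

### 3.5. Limits of commitment

The constants above are optimal in a much larger class than fixed policies. A *rule* observes $\alpha$ and then selects a policy $P(\alpha)$. It is *monotone* if the receipts $z_j=(xP(\alpha))_j$ of each bank $j$ are nondecreasing in $\alpha_j$, so that no bank collects more by understating its assets. Every fixed policy is a monotone rule.

**Theorem 3.** *Fix $0<\varepsilon<1$ and $\gamma>0$. Take $n$ banks with $l_j=1$, $b_j=\varepsilon$ and $c=e$, where $n$ is sufficiently large. Suppose that a rule is monotone, or that it uses at most $\exp(\gamma^2\varepsilon^2n/4)$ different policies. Then some shock satisfies*
$$\eta^*(\alpha)=n,\qquad\eta(P(\alpha),\alpha)\le\Big(\frac1{2-\varepsilon}+\gamma\Big)n.$$

**Proof.** Choose $a\in(\varepsilon,1)$ so close to $\varepsilon$ that
$$\mu:=\frac a{\varepsilon+\theta a}\le\frac1{2-\varepsilon}+\frac\gamma2.$$
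Let the $\alpha_j$ be independent, equal to 1 with probability $a$ and to 0 otherwise, and put $k=\alpha e$. The event $F=\{\varepsilon n\le k\le n-2\}$ has probability tending to 1.

On $F$, let each bank divide its interbank payment equally among the other banks that have no assets. If all banks pay in full, each of these receives $\theta n/(n-k)\ge1$. Hence $\eta^*=n$ on $F$.

Under any rule, $x_j\le\alpha_j+(1-\alpha_j)z_j$. If the rule is monotone, conditioning on the other coordinates gives $\mathbb E[(1-\alpha_j)z_j]\le(1-a)\mathbb Ez_j$. Since $\sum_jz_j=\theta\eta$,
$$\mathbb E\eta\le an+(1-a)\theta\,\mathbb E\eta,\qquad\text{so}\qquad\mathbb E\eta\le\mu n.$$
Some shock in $F$ therefore has $\eta\le\mu n/\Pr(F)$, which proves the first case.

For the second case, we use the inequality of McDiarmid (1989). If a function $f$ of $n$ independent variables changes by at most $d$ when one variable changes, then $\Pr(f\ge\mathbb Ef+s)\le\exp(-2s^2/(nd^2))$ for $s>0$. For a fixed policy, we have $\mathbb E\eta\le\mu n$ and may take $d=1/\varepsilon$. Thus
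$$\Pr(\eta\ge\mu n+\gamma n/2)\le\exp(-\gamma^2\varepsilon^2n/2).$$
By a union bound, for large $n$ there is a shock in $F$ under which all the policies of the rule have $\eta<\mu n+\gamma n/2$. □

So neither the factor $2-\varepsilon$ nor the coefficient of $\sum_jl_j$ in (17) can be lowered. Letting $\varepsilon\to0$ shows that the constants in Corollary 1 are also best possible over all systems. This includes part (d), since its weights are proportional to $e$ for identical banks. A rule that does better on these systems must sometimes reward understatement, and must use a number of bits about the shock that grows linearly in $n$.

Corollary 1(d) needs no target. For the total payment, dropping the target has an unbounded cost. A *lottery* is a random policy drawn independently of the shock.

**Theorem 4.** *Let $c=e$.*

*(a) Every system has a policy with $\eta^*(\alpha)\le(1+\varepsilon^{-1/2})\,\eta(P,\alpha)$ for all $\alpha$. For each $\varepsilon\le1/2$, there is a four-bank system in which no policy achieves a factor below $\varepsilon^{-1/2}/3$.*

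*(b) Every system has a lottery with $\eta^*(\alpha)\le2(1+\ln(1/\varepsilon))\,\mathbb E\eta(P,\alpha)$ for all $\alpha$. For each integer $K\ge1$, there is a system with $\varepsilon=2^{-K}$ in which no lottery achieves a factor below $K/5$.*

**Proof.** Let $P_H=P^u$, where $u$ is a maximizer in (7). Since $\Phi$ is piecewise linear, we can take $P_H$ piecewise constant in $H$. Lemma 3 gives
$$\eta(P_H,\alpha)\ge\min\{\Phi(H),\alpha\beta(H)\}.\tag{18}$$
We also have $\Phi(1/\varepsilon)=0$, and $\alpha\beta(H)\le H\alpha e\le H\eta$ under every policy.

*Upper bound in (a).* Use $P_H$ with $H=\varepsilon^{-1/2}$. If $\eta\ge\Phi(H)$, Lemma 1 gives $\eta^*\le(1+H)\eta$. Otherwise (18), (9) and Lemma 1 give
$$\eta\ge\alpha\beta(H)\ge\sqrt\varepsilon\,\alpha\beta(1/\varepsilon)\ge\sqrt\varepsilon\,\eta^*.$$

*Lower bound in (a).* Put $\delta=\sqrt\varepsilon$. Take liabilities $(1,1,1/\varepsilon,1/\varepsilon)$ and outside shares $(\varepsilon,\varepsilon,\delta,\delta)$. Given a policy, let $J=\{3,4\}$ and $d_i=P_{i,J}(I-P_J)^{-1}e$ for $i=1,2$. By symmetry, assume $d_1\ge d_2$. When $\alpha_3=\alpha_4=0$, (1) gives
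$$x_3+x_4\le x_1d_1+x_2d_2,$$
with equality if banks 3 and 4 both default.

If $d_1<2$, take $\alpha=(1,1,0,0)$, so that $\eta<6$. With hindsight, let bank 1 pay bank 3, let bank 2 pay bank 4, and let banks 3 and 4 pay each other. This gives $\eta^*\ge2+2\theta/\delta\ge2/\delta$.

If $d_1\ge2$, take $\alpha=(\varepsilon,\varepsilon,0,0)$. Letting banks 1 and 2 pay each other shows that $\eta^*\ge2$. Under the given policy, (3) yields $x_3+x_4\le2\delta<1/\varepsilon$, so banks 3 and 4 default. Since $x_1\ge x_2p_{2,1}$ and $d_2\ge\theta-p_{2,1}$,
$$2\delta\ge2x_1+x_2(\theta-p_{2,1})\ge x_1+\theta x_2\ge(x_1+x_2)/2.$$
Hence $\eta\le6\delta$. In both cases $\eta^*/\eta\ge1/(3\delta)$.

*Upper bound in (b).* Draw $\xi$ uniformly from $[-1,\ln(1/\varepsilon)]$ and use $P_H$ with $H=\max\{1,\exp\xi\}$. Given $\alpha\ne0$, put $m=\eta^*(\alpha)/2$ and choose $H^*<1/\varepsilon$ with $\Phi(H^*)=m$. By Lemma 1, $\alpha\beta(H^*)\ge m$.

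If $H^*\le1$, every policy has $\eta\ge m$. Otherwise, (9) and (18) give $\eta(P_H,\alpha)\ge mH/H^*$ for $H\le H^*$. Consequently,
$$\mathbb E\eta\ge\frac{m}{H^*(1+\ln(1/\varepsilon))}\Big(1+\int_0^{\ln H^*}\exp\xi\,d\xi\Big)=\frac m{1+\ln(1/\varepsilon)}.$$

*Lower bound in (b).* Put $s=1/(2K)$. Bank 0 has liability 1 and outside share $1/2$. For $k=1,\dots,K$, add a pair of banks, each with liability $s^k$ and outside share $2^{-k}$. The shock $\alpha^k$ leaves $a_k=4(s/2)^k\le1$ at bank 0 and nothing elsewhere. Suppose that bank 0 pays pair $k$ in equal parts and that the two banks pay each other. Then both pay in full, so $\eta^*(\alpha^k)\ge2s^k$.

Given a policy, let $\pi$ be row 0 of $(I-P)^{-1}$. Then $x(P,\alpha^k)\le a_k\pi$ and $\sum_i\varepsilon_i\pi_i=1$. Let $\lambda_j$ be the part of this sum contributed by the banks with outside share $2^{-j}$. Bounding the payments of the pairs $j>k$ by their liabilities, we get
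$$\frac{\eta(P,\alpha^k)}{\eta^*(\alpha^k)}\le\frac{a_k\sum_{j\le k}2^j\lambda_j+4s^{k+1}}{2s^k}=2\sum_{j\le k}2^{j-k}\lambda_j+2s.$$
These $K$ ratios sum to at most $4+2sK=5$. The same holds for their expectations under any lottery, so one of the expectations is at most $5/K$. □

Part (b) also covers the expected total payment under a known distribution of shocks. By averaging, some fixed policy is within the factor $2(1+\ln(1/\varepsilon))$ of $\mathbb E\eta^*$. Giving $\alpha^k$ a probability proportional to $1/\eta^*(\alpha^k)$ shows that the logarithm is necessary.

## 4. Examples

Both examples use $c=e$. The banks are arranged in pairs, and each owes all of its interbank debt to its partner.

**Example 2.** There are 20 dealers with $l_j=10$ and $b_j=1$, and 20 retail banks with $l_j=10$ and $b_j=9$. Partners are of the same type. For $\tau=100$, Algorithm 1 finds $H=5$. The core consists of the dealers, each with $w_j=1/20$.

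Suppose that one pair of dealers keeps assets of 10 each and all other assets are lost. The pro rata policy gives $\eta=20$. With hindsight all dealers can be saved, and $\eta^*=200$. Under the policy of Algorithm 1, each remaining dealer pays the solution of $y=0.9(20+17y)/19$. Thus $\eta=20+18y\approx107.6$, against the guaranteed 100.

The choice of the core matters. If each bank instead divides its interbank payment equally among all 39 others, then $\eta\approx51.9$. □

**Example 3.** There are 1000 banks with $l_j=1$ and $b_j=0.6$. Suppose that 300 pairs keep assets of 1 per bank and the others lose everything. Then $\eta^*=1000$, while the pro rata policy gives 600 and so loses the full factor $1/\varepsilon$.

Here $1/\varepsilon<2$, so the factor 2 gives no information, but Theorem 2 does. With $\tau=1000/1.4$, the Modified Algorithm has $q_j=1/1000$ and can return $p_{i,j}=0.4/999$. It guarantees $\eta>713.8$ under every shock for which all defaults can be prevented. Under the present shock, each defaulting bank pays $y=0.4(600+399y)/999$, and $\eta=600+400y\approx714.4$. □

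## 5. Conclusion

We have determined the cost of fixing the liquidation matrix before the shock, when every bank has outside debt and interbank payments may be freely redirected. Given a target, a pooling policy loses at most a factor 2 for any nonnegative weighting of payments. For the total payment the sharp factor is $2-\varepsilon$, up to an error below the largest bank's liability, and no monotone rule has a better worst case. Without a target, the worst-case factor for the total payment is of order $\varepsilon^{-1/2}$ for a fixed policy and $\log(1/\varepsilon)$ for a lottery.

The policies use only each bank's total and outside liabilities, so they can be announced in advance. Our guarantees concern amounts paid, and we make no claim about the number of defaults or the compensation of creditors. We do not know whether the term $\theta l_{\max}$ in Theorem 2 can be removed, or what the exact constants in Theorem 4 are.

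## References

Acemoglu, D., Ozdaglar, A., & Tahbaz-Salehi, A. (2015). Systemic risk and stability in financial networks. *American Economic Review*, 105(2), 564–608.

Amini, H., & Feinstein, Z. (2023). Optimal network compression. *European Journal of Operational Research*, 306(3), 1439–1455.

Bertsimas, D., & Goyal, V. (2010). On the power of robust solutions in two-stage stochastic and adaptive optimization problems. *Mathematics of Operations Research*, 35(2), 284–305.

Calafiore, G. C. (2026). Budgeted robust intervention design for financial networks with common asset exposures. arXiv:2603.27274.

Calafiore, G. C., Fracastoro, G., & Proskurnikov, A. V. (2024). Optimal clearing payments in a financial contagion model. *SIAM Journal on Financial Mathematics*, 15(2), 473–502.

Calafiore, G. C., Fracastoro, G., & Proskurnikov, A. V. (2025). Default robustness and worst-case losses in financial networks. *Applied Network Science*, 10, 48.

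Eisenberg, L., & Noe, T. H. (2001). Systemic risk in financial systems. *Management Science*, 47(2), 236–249.

El-Yaniv, R., Fiat, A., Karp, R. M., & Turpin, G. (2001). Optimal search and one-way trading online algorithms. *Algorithmica*, 30(1), 101–139.

Glasserman, P., & Young, H. P. (2015). How likely is contagion in financial networks? *Journal of Banking & Finance*, 50, 383–399.

Kac, M. (1947). On the notion of recurrence in discrete stochastic processes. *Bulletin of the American Mathematical Society*, 53, 1002–1010.

Khabazian, A., & Peng, J. (2019). Vulnerability analysis of the financial network. *Management Science*, 65(7), 3302–3321.

Kleinberg, R., & Weinberg, S. M. (2012). Matroid prophet inequalities. In *Proceedings of the 44th ACM Symposium on Theory of Computing* (pp. 123–136).

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989* (pp. 148–188). Cambridge University Press.

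Samuel-Cahn, E. (1984). Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability*, 12(4), 1213–1216.

Upper, C., & Worms, A. (2004). Estimating bilateral exposures in the German interbank market: Is there a danger of contagion? *European Economic Review*, 48(4), 827–849.

Ye, X.-S., Xue, R.-B., Gao, J., & Cao, X.-R. (2018). Optimization in curbing risk contagion among financial institutes. *Automatica*, 94, 214–220.
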